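# The Statistical Price of Making STV and Other Extended Ranking Scoring Functions Maximum Likelihood Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

Single Transferable Vote (STV) is not a maximum likelihood estimator (MLE) of a correct ranking for any one noise model. However, for every bound N on the number of votes, some noise model makes it an MLE, and the same holds for every neutral extended ranking scoring function (ERSF). We ask whether the correct ranking can be learned under these models. The number m of alternatives is fixed and N grows.

We first consider neutral ERSFs that have rational scores and generically return one ranking. If all noise probabilities are bounded below by a constant, then the best such model needs Θ(N^{2(d−1)}) votes, where d is the least number of levels that represents the ERSF on untied profiles. The largest possible d is the length of a longest subgroup chain in the symmetric group, and STV has d = m−1.

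For STV we then allow arbitrary noise models. If the correct ranking is uniformly random and W alternatives receive first-place votes, then the N votes carry asymptotically no information about the order of the top W−1 alternatives. The highest attainable probability that STV runs without ties and finds the correct ranking tends to 1/(m−2)!, and for the correct winner it tends to 1/(m−2).

## 1 Introduction

When several rankings of the same alternatives have to be merged, it is often reasonable to view them as independent noisy observations of one correct ranking. A noise model then determines a preference function (PF), namely the one that returns the most likely ranking. Conitzer and Sandholm [3] asked which familiar PFs arise in this way. Conitzer, Rognlie, and Xia [4] showed that the neutral ones are the *simple ranking scoring functions (SRSFs)*, and Pivato [10] gave a related result for abstract voting rules.

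Single Transferable Vote (STV) is a borderline case. The noise model for it in [3] uses infinitesimal probabilities, and it is shown in [4] that no ordinary noise model will do. STV is, however, an *extended ranking scoring function (ERSF)*: it applies several score functions in turn, each breaking the ties left by the earlier ones. For any bound N on the number of votes, these levels can be merged into a single score function [4, Proposition 3]. So STV is an MLE for every election of bounded size.

A maximum likelihood interpretation is valuable because it suggests that the PF is good at finding the correct ranking. This raises a question: *if a noise model makes STV the MLE for N votes, can N votes drawn from that model identify the correct ranking?* We do not restrict attention to the construction in [4]. We consider every noise model that does the job, neutral or not, and we impose no condition on tied profiles.

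In this paper, we answer this question for a fixed number m ≥ 3 of alternatives and large N. We first treat all neutral ERSFs with rational scores that generically return one ranking. Call the least number of levels that represents such an ERSF on untied profiles its *depth* d. Among noise models with probabilities bounded below by a constant, the best need Θ(N^{2(d−1)}) votes to identify the correct ranking (Theorem 1). Hence N votes suffice only when d = 1. We also determine the largest possible depth (Theorem 2), and show that STV has depth m−1. The earlier result that STV is not an SRSF gives only d ≥ 2.

One might hope to escape by allowing very small probabilities. For STV we determine how much this helps. Suppose that W alternatives receive first-place votes, so that W−1 alternatives remain after the first transfer of votes. Under a uniform prior, the votes reveal asymptotically nothing about the correct order of the top W−1 alternatives (Theorem 3). With ten alternatives, for example, the probability that STV runs without ties and elects the correct winner is at most 1/8 + o(1). For m ≥ 4, STV needs Θ(N^{2m−6}/ln² N) votes to find the correct ranking without ties, even under the most favorable model (Theorem 4).

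Several other works are related. Caragiannis, Procaccia, and Shah [2] and Xia [12] study the sample complexity and statistical consistency of voting rules under a noise model that is fixed in advance. In our setting the model is constrained by the rule and changes with N. Pivato [11] represents consistent, suitably neutral rules by scores in an ordered abelian group, whereas we study the cost of replacing such scores by real ones. Separating the regions in which different outcomes win by hyperplanes goes back to Young [13], and Lederer [9] recently used this technique to characterize STV. Our Lemma 3 is a quantitative argument of this kind. Lower bounds on the weights of threshold gates [6] are similar in spirit.

## 2 Definitions

Let A be the set of alternatives, with |A| = m ≥ 3, and let L be the set of rankings of A. We write r(i) for the alternative in position i of r. Let Δ be the set of probability distributions on L. For g : L → ℝ and x ∈ Δ, let g(x) = Σ_v x_v g(v) and ‖g‖ = max_v |g(v)|. A profile corresponds to the point of Δ given by its vote frequencies.

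A *score function* is a map s : L × L → ℝ, and we write s_r = s(·, r). It is *neutral* if s(πv, πr) = s(v, r) for all permutations π of A. An *ERSF* is a sequence s¹, …, s^k of score functions, called its *levels*.¹ At x, it returns the rankings r that lexicographically maximize (s¹_r(x), …, s^k_r(x)). In this paper, **all ERSFs have neutral, rational-valued levels**.

**Definition 1** *An ERSF is* decisive *if for all r ≠ r′ there is a level l with s^l_r ≠ s^l_{r′}. Let g_{r,r′} = s^l_r − s^l_{r′} for the first such l, and let*

U_r = {x ∈ Δ : g_{r,r′}(x) > 0 for all r′ ≠ r}.

*A profile or distribution in U_r is* untied, with outcome *r*.

Outside finitely many hyperplanes, every point of Δ is untied. By neutrality, each U_r is therefore nonempty. It is open in Δ, and its closure Q_r is a rational polytope. We fix rational points o_r ∈ U_r with positive coordinates such that o_{πr} = πo_r. We will use the following observation:

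(∗) If g ≠ 0, g ≥ 0 on U_r, and g ≤ 0 on U_{r′}, then g > 0 on U_r.

Indeed, g is negative at some point of the open set U_{r′}. Moving slightly toward that point from a zero of g in U_r would give a contradiction.

**Definition 2** *The* depth *of a decisive ERSF f is the least number of levels of an ERSF that returns {r} throughout U_r, for every r.*

A *noise model* specifies a distribution P(·|r) on L for each r. Votes are drawn independently from P(·|r) when r is correct. Noise models need not be neutral.

**Definition 3** *A noise model* justifies f for N votes *if, on every untied profile of exactly N votes, the outcome of f is the unique ranking of maximum likelihood.*

Our lower bounds need only this weak requirement. The models that we construct satisfy it for every number of votes up to N.

The letters C and c denote positive constants whose values may change from line to line. They depend on f and m, but not on N or on the noise model. We always assume that N exceeds such a constant.

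¹ The IJCAI version of [4] calls these *composite* ranking scoring functions.

## 3 Properties of justifying noise models

In this section, f is a decisive ERSF and the noise model justifies f for N votes. We write ℓ_r(v) = ln P(v|r). For B ⊆ L, let

δ(B) = max_{r,r′∈B} ‖ℓ_r − ℓ_{r′}‖.

We first pass from profiles to distributions.

**Lemma 1** *All probabilities P(v|r) are positive. There is a constant κ such that, if g_{r,r″}(x) ≥ κ/N for all r″ ≠ r, then ℓ_r(x) > ℓ_{r′}(x) for all r′ ≠ r.*

**Proof:** Let κ = 1 + m!·max ‖g_{r,r″}‖. Consider the polytope of vectors V with Σ_v V_v = N and ⌊Nx_v⌋ ≤ V_v ≤ ⌈Nx_v⌉ for all v. It contains Nx and has integer vertices. By the choice of κ, each vertex is an untied profile with outcome r.

For x = o_r and large N, such a profile contains every vote. Its likelihood under r is a unique maximum, and hence is positive. This proves the first claim. The second follows by averaging the log-likelihood inequalities over the vertices. ■

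In particular, ℓ_r > ℓ_{r′} on any fixed compact subset of U_r once N is large. Also, for a suitable constant κ′ and ε = κ′/N,

(ℓ_r − ℓ_{r′})((1−ε)x + εo_r) > 0 for all x ∈ Q_r and r′ ≠ r.  (1)

The next lemma is the standard two-point bound from statistics.

**Lemma 2** *If ‖ℓ_r − ℓ_{r′}‖ ≤ δ, then the distributions of n votes under r and under r′ are within total variation distance δ√n/2. If some estimator is correct with probability at least 2/3 under both, then δ√n ≥ 2/3.*

**Proof:** Let X = ℓ_{r′}(v) − ℓ_r(v), where v is drawn from P(·|r). We have |X| ≤ δ and E e^X = 1. Hoeffding's lemma gives 0 ≤ EX + δ²/2. So the Kullback–Leibler divergence −EX is at most δ²/2 per vote, and Pinsker's inequality gives the first claim. An estimator as described forces the distance to be at least 1/3. ■

We now identify the geometric situation that forces small likelihood ratios.

**Definition 4** *Let h : L → ℝ be nonzero. We say that r* borders r′ along *h if some x ∈ Δ with positive coordinates and h(x) = 0 has a neighborhood E in Δ such that E ∩ {h > 0} ⊆ U_r and E ∩ {h < 0} ⊆ U_{r′}.*

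**Lemma 3** *Fix B ⊆ L, r′, and h such that every r ∈ B borders r′ along h. Then there is a number λ > 0, depending on the noise model, such that*

ℓ_r − ℓ_{r′} = λ(h + e_r) *with* ‖e_r‖ ≤ C/N, *for all r ∈ B.*

*In particular, δ(B) ≤ Cλ/N.*

**Proof:** Fix r ∈ B and let G = ℓ_r − ℓ_{r′}. Inequality (1) gives G ≥ −2ε‖G‖ on Q_r and G ≤ 2ε‖G‖ on Q_{r′}. Take E as in Definition 4, small enough that its points have positive coordinates. The set E ∩ ker h lies in Q_r ∩ Q_{r′} and spans ker h. Fix a basis of ker h from this set, and a point x_r ∈ E with h(x_r) > 0. Together they form a basis of ℝ^L that does not depend on the noise model.

Let λ_r = G(x_r)/h(x_r), which is positive by Lemma 1. The function G − λ_r h vanishes at x_r, and has absolute value at most 2ε‖G‖ at the other basis vectors. Hence ‖G − λ_r h‖ ≤ C‖G‖/N. For large N this implies ‖G‖ ≤ 2λ_r‖h‖, so that ‖G − λ_r h‖ ≤ Cλ_r/N.

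It remains to compare the numbers λ_r. For distinct r₁, r₂ ∈ B, Lemma 1 gives ℓ_{r₁}(x_{r₁}) > ℓ_{r₂}(x_{r₁}). Therefore

λ_{r₁} h(x_{r₁}) > λ_{r₂}(h(x_{r₁}) − C/N).

So λ_{r₂} ≤ (1 + C/N)λ_{r₁}, and the same holds with r₁ and r₂ exchanged. Any one of the λ_r can thus serve as λ. ■

## 4 Depth and the number of votes

For 0 < η < 1/m!, let n_f(N, η) be the least n for which there is a noise model with the following properties:

- it justifies f for N votes;
- all its probabilities are at least η;
- some estimator recovers the correct ranking from n votes with probability at least 2/3, whichever ranking is correct.

To bound this quantity, we use the linear program LP(ε). Its variables are a real-valued neutral score function s and a number t. It minimizes t subject to:

1. |s(v, r)| ≤ t for all v, r;
2. (s_r − s_{r′})(o_r) ≥ 1 for all r ≠ r′;
3. (s_r − s_{r′})((1−ε)q + εo_r) ≥ 0 for all r ≠ r′ and all vertices q of Q_r.

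The next lemma turns a solution with small t into an ERSF with few levels. Expanding a basic solution in powers of a parameter is the method of asymptotic linear programming [7].

**Lemma 4** *If f has depth d, then for all sufficiently small ε > 0, every feasible solution of LP(ε) has t ≥ cε^{−(d−1)}.*

**Proof:** Constraints 1 and 2 give t ≥ 1/2, which settles d = 1. Let d ≥ 2 and suppose that the claim fails. Then there are ε_i → 0 for which LP(ε_i) is feasible with optimal value o(ε_i^{−(d−1)}).

By constraint 1, the feasible region contains no line. So the optimum is attained at a vertex, which solves a nonsingular square subsystem of the constraints. Passing to a subsequence, we may assume that the subsystem is always the same. By Cramer's rule, these optimal solutions are the values at ε_i of fixed rational functions of ε with rational coefficients. By constraint 1, each entry of s has a pole of order at most d−2 at zero. Thus

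s(ε) = Σ_{l=1}^{d−1} ε^{l+1−d} a^l + O(ε),

where a¹, …, a^{d−1} are neutral rational score functions.

Let r ≠ r′. Constraint 2 implies that a^l_r ≠ a^l_{r′} for some l. Let g′ = a^l_r − a^l_{r′} for the first such l. Dividing constraint 3 by ε_i^{l+1−d} and letting i → ∞, we find that g′ ≥ 0 at every vertex of Q_r. In the same way, g′ ≤ 0 on Q_{r′}. By (∗), g′ > 0 on U_r. So the ERSF a¹, …, a^{d−1} returns {r} throughout U_r, contradicting the definition of d. ■

**Theorem 1** *Let f be a decisive ERSF of depth d.*

*(a) If a noise model justifies f for N votes and has smallest probability η, then some r ≠ r′ satisfy ‖ℓ_r − ℓ_{r′}‖ ≤ C ln(1/η)/N^{d−1}.*

*(b) For every fixed η ∈ (0, 1/m!), we have n_f(N, η) = Θ(N^{2(d−1)}).*

**Proof:** (a) Let μ = min_{r≠r′} (ℓ_r − ℓ_{r′})(o_r), which is positive by Lemma 1. Define

s(v, r) = (μ·m!)^{−1} Σ_π ℓ_{πr}(πv).

By (1), s is feasible for LP(κ′/N) with t = ln(1/η)/μ. Lemma 4 gives μ ≤ C ln(1/η)/N^{d−1}.

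Let G = ℓ_r − ℓ_{r′} for a pair attaining μ, and let 1_v be the point mass at v. For a small constant τ > 0, all the points o_r ± τ(1_v − o_r) lie in U_r. So G is positive at these points, which gives |G(v)| ≤ (1+τ)μ/τ for every v.

(b) The lower bound follows from (a) and Lemma 2. For the upper bound we use the construction of [4]. Let a¹, …, a^d represent f as in Definition 2. After scaling, their values are integers of absolute value at most some H. Let θ = 1/(4HN+1), let

s = β Σ_l θ^{l−1} a^l,

and let P(v|r) be proportional to e^{s(v,r)}. By neutrality, the normalizing constant does not depend on r. Since |s| ≤ 2βH, a small constant β > 0 makes all probabilities at least η.

Consider an untied profile of at most N votes with outcome r, and let l be the first level with a^l_r ≠ a^l_{r′}. By (∗) and integrality, this level favors r over r′ by at least βθ^{l−1}. The later levels contribute at most 2HNβθ^l/(1−θ) = βθ^{l−1}/2 in absolute value. So the model justifies f.

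The same estimate for a single vote gives ‖s_r − s_{r′}‖ ≥ βθ^{d−1}/2 for all r ≠ r′. Hence any two of the distributions P(·|r) differ by Ω(N^{−(d−1)}) in some coordinate. By Hoeffding's inequality, O(N^{2(d−1)}) votes suffice for the estimator that selects the distribution closest to the observed frequencies. ■

Part (a) also applies when η shrinks with N. Together with Lemma 2, it shows that if N votes identify the correct ranking with probability 2/3, then some noise probability is at most exp(−cN^{d−3/2}).

## 5 The largest possible depth

An ERSF can be written with any number of levels, but neutrality limits how many of them matter. Let len(m) be the largest k for which the symmetric group has a chain of subgroups Sym(A) = H₀ > H₁ > ⋯ > H_k = {1}. Cameron, Solomon, and Turull [1] proved that

len(m) = ⌈3m/2⌉ − b(m) − 1,

where b(m) is the number of ones in the binary expansion of m.

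**Theorem 2** *The maximum depth of a decisive ERSF on m alternatives is len(m).*

**Proof:** Given a decisive ERSF, write r ∼_l r′ if s^i_r = s^i_{r′} for all i ≤ l. This equivalence relation is invariant under Sym(A), which acts simply transitively on L. So for a fixed r₀, the set H_l = {π : πr₀ ∼_l r₀} is a subgroup, and it determines the relation. These subgroups decrease from Sym(A) to {1}. If H_l = H_{l−1}, then level l is never the first to distinguish two rankings. Deleting all such levels leaves every g_{r,r′} unchanged, and at most len(m) levels remain.

Conversely, take a chain of length k = len(m). Call the sets πH_l r₀ the *classes of level l*. Let s^l(v, r) = 1 if v and r are in the same class of level l, and let it be 0 otherwise. This defines a decisive ERSF f. It selects the most popular class of level 1, then its most popular subclass, and so on.

Let B be a class of level l, where 1 ≤ l < k. Let B⁺ be the class of level l−1 containing it, and let B′ be another class of level l inside B⁺. Fix r′ ∈ B′, and let h be the indicator of B minus the indicator of B′.

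For r ∈ B, consider the distribution that puts mass 2/5 on each of r and r′ and spreads the remaining 1/5 uniformly over L. Here h = 0, because |B| = |B′|. Also g_{r,r″} > 0 for all r″ ∉ B′ ∪ {r}, while g_{r,r″} = h for r″ ∈ B′. The symmetric statements hold for r′. So every r ∈ B borders r′ along h.

In any justifying model, Lemma 3 gives δ(B) ≤ Cλ/N and δ(B⁺) ≥ λ/2. Hence δ(B) ≤ Cδ(B⁺)/N. If all probabilities are at least η, iterating shows that every class B of level k−1 has δ(B) ≤ C ln(1/η)/N^{k−1}. Such a class contains at least two rankings. Lemma 2 therefore gives n_f(N, η) = Ω(N^{2(k−1)}), and by Theorem 1 the depth is at least k. ■

## 6 Single Transferable Vote (STV)

In each round, STV removes the remaining alternative with the fewest first places and puts it in the lowest free position. For a ∈ S ⊆ A, let top_{a,S}(v) be 1 if v ranks a first within S, and 0 otherwise. Let

S_i(r) = {r(1), …, r(i)} and φ_i(v, r) = top_{r(i),S_i(r)}(v).

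Up to additive constants, the ERSF for STV in [4] has levels −φ_m, …, −φ_2. If i is the largest position at which r and r′ differ and S = S_i(r), then g_{r,r′} = top_{r′(i),S} − top_{r(i),S}. So "untied" has its usual meaning: in every round, exactly one alternative has the fewest first places.

Let B_j(r) be the set of rankings that agree with r in positions j+1, …, m. Write δ_j(r) = δ(B_j(r)), which is nondecreasing in j.

**Lemma 5** *Let 2 ≤ j ≤ m−1, T = S_j(r), S = S_{j+1}(r), z = r(j+1), and y ∈ T. There is a ranking r′ ∈ B_{j+1}(r) such that every ranking in B_j(r) borders r′ along h = top_{y,S} − top_{z,S}.*

**Proof:** We construct a distribution Y in which y and z tie for elimination. Removing z will leave a complete tie, whereas removing y will leave no ties.

Choose distinct positive numbers α_a for a ∈ T∖{y}, with sum α < 1/3, and let α_y = (1−α)/2. Draw a uniformly random ranking u of T. Insert z in first place with probability α_{u(1)}, and in second place otherwise. The first-place shares of y and z both equal (1+α)/(2j), which is less than 2/(3j). The other shares (1−α_a)/j are distinct and lie strictly between 2/(3j) and 1/j.

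If y is removed, its votes go to z, whose share becomes (1+α)/j > 1/j. All later transfers also go to z. So the count on S∖{y} has no ties. Let r′ be its outcome, followed by y and then by r(j+2), …, r(m).

To obtain a distribution Y on L, add r(j+2), …, r(m) in this order. Place each one first with a sufficiently small positive probability, and last otherwise, independently of the rest. Under Y, the alternatives r(m), …, r(j+2) are eliminated first, in that order and without ties.

Now let ρ be any ranking of T. Take a distribution with full support on the rankings of T that is untied with STV outcome ρ. Extend it to L with full support in two ways, one with z almost always first and one with z almost always last. These extensions have h < 0 and h > 0, respectively. So some mixture X of them has h(X) = 0.

Let x = (1−τ)Y + τX for a small τ > 0. Then x has positive coordinates and h(x) = 0, and all the strict comparisons found for Y hold at x. Because Y restricted to T is uniform, x restricted to T is untied with outcome ρ. Near x, therefore, h > 0 gives the untied outcome (ρ, z, r(j+2), …, r(m)), and h < 0 gives the untied outcome r′. ■

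**Lemma 6** *If a noise model justifies STV for N votes, then for all r and all 2 ≤ j ≤ m−1:*

*(a) δ_j(r) ≤ Cδ_{j+1}(r)/N;*

*(b) a vote v drawn from P(·|r) has φ_{j+1}(v, r) = 1 with probability at most exp(−cNδ_j(r)).*

**Proof:** Apply Lemma 3 to the data of Lemma 5. This gives λ > 0 with δ_j(r) ≤ Cλ/N. If φ_{j+1}(v, r) = 1, then h(v) = −1, so ℓ_r(v) − ℓ_{r′}(v) ≤ −λ/2. Since r′ ∈ B_{j+1}(r), we get δ_{j+1}(r) ≥ λ/2, which proves (a). Summing P(v|r) ≤ e^{−λ/2}P(v|r′) over these votes proves (b). ■

**Corollary 1** *STV has depth exactly m−1.*

**Proof:** It has a representation with m−1 levels. If all probabilities are at least η, Lemma 6(a) gives δ_2(r) ≤ C ln(1/η)/N^{m−2}. By Lemma 2 and Theorem 1(b), the depth is at least m−1. ■

From here on, we place no lower bound on the probabilities. Lemma 6(b) describes a tradeoff: a model can distinguish the orders of the top j alternatives only by denying first-place votes to all the others.

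Let the correct ranking R be uniformly random, and let V consist of N votes drawn given R. Let W = W(V) be the number of alternatives ranked first by at least one vote. Obtain R̃ from R by permuting its top W−1 alternatives uniformly at random.

**Theorem 3** *For every noise model that justifies STV for N votes, the total variation distance between (R, V) and (R̃, V) is at most C ln N/√N. Hence, for every estimator r̂ and every w ≥ 2,*

Pr[r̂(V) = R and W = w] ≤ Pr[W = w]/(w−1)! + C ln N/√N,

Pr[r̂(V)(1) = R(1) and W = w] ≤ Pr[W = w]/(w−1) + C ln N/√N.

**Proof:** Write P_r(V) for the probability of V given r. The pair (R, V) takes the value (r, V) with probability P_r(V)/m!. For (R̃, V), the probability is the same if W(V) ≤ 2. If W(V) = j+1 ≥ 3, it is the average of P_{r̃}(V)/m! over r̃ ∈ B_j(r). So it suffices to show that

Σ_{V : W(V)=j+1} |P_r(V) − P_{r̃}(V)| ≤ C ln N/√N  (2)

for all 2 ≤ j ≤ m−1, all r, and all r̃ ∈ B_j(r).

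Let c be the constant of Lemma 6(b). If δ_j(r) ≤ 2 ln N/(cN), then (2) follows from Lemma 2.

Otherwise, δ_i(r) > 2 ln N/(cN) for all i ≥ j. A vote that ranks r(i+1) first has φ_{i+1}(v, r) = 1. By Lemma 6(b), it has probability at most N^{−2} under r. So with probability at least 1 − m/N, all first places go to S_j(r), and then W ≤ j. The same holds under r̃, because δ_j(r̃) = δ_j(r). The sum in (2) is then at most 2m/N.

Finally, condition on R and V, with W = w. Any guess equals R̃ with probability at most 1/(w−1)!, and names R̃(1) with probability at most 1/(w−1). ■

Both bounds are tight for every w.

**Proposition 1** *For each w ∈ {2, …, m}, there are neutral noise models that justify STV for N votes and have the following property. With probability tending to 1 as N → ∞, every vote agrees with R in positions w+1, …, m, we have W = w, and R(w) has strictly fewer first places than each of R(1), …, R(w−1). Guessing the order of those w−1 alternatives then attains both bounds of Theorem 3 in the limit.*

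**Proof:** Let ψ_i(v, r) be 1 if v ranks r(i) last within S_i(r), and 0 otherwise. Let P(v|r) be proportional to

exp( Σ_{i=2}^m λ_i [ −φ_i(v, r) + ψ_i(v, r)/(2N) ] ),

where λ_i = (8N)^{i−w} for i ≤ w and λ_i = (8N)^{2(i−w)} for i > w.

Consider an untied profile of at most N votes with outcome r. Let i be the largest position at which r′ differs from r. In the log-likelihood ratio, the terms with index above i cancel, and term i favors r by at least λ_i/2. The remaining terms contribute at most (3N/2)λ_i/(8N−1) < λ_i/2 in absolute value. So the model justifies STV.

The vote v = r maximizes every term of the exponent. A vote that disagrees with r below position w has ψ_i = 0 for some i > w. Its probability is therefore at most exp(−λ_{w+1}/(2N)) = e^{−32N}. The other votes have probabilities proportional to e^{−φ_w(v,r)}(1 + O(1/N)). So the first-place probability of r(w) tends to e^{−1}/(w−1+e^{−1}), and that of each of r(1), …, r(w−1) tends to 1/(w−1+e^{−1}). The claim follows from Chebyshev's inequality. ■

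**Corollary 2** *Take the supremum, over all noise models that justify STV for N votes, of the probability that V is untied with outcome R. As N → ∞, this supremum tends to 1/(m−2)!. If only the winner has to be correct, it tends to 1/(m−2).*

**Proof:** An untied profile has W ≥ m−1, since two alternatives with no first places would tie in the first round. So Theorem 3 gives the upper bounds.

For the lower bounds, use Proposition 1 with w = m−1. Fix two alternatives and a subset of S_{m−1}(R) containing them. Within this subset, each of the two is ranked first with probability bounded away from zero. By the Berry–Esseen theorem, their counts are equal with probability O(N^{−1/2}). So with probability tending to 1, we have W = m−1, the profile is untied, and its outcome agrees with R in the last two positions. This event is unchanged when R is replaced by R̃. Given the event, the outcome equals R̃ with probability 1/(m−2)!, and its winner is R̃(1) with probability 1/(m−2). Theorem 3 transfers these limits to R. ■

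For three alternatives both limits are 1, so the difficulty begins at m = 4. We can say how many votes are needed from then on. Let n*(N) be the least n for which some noise model justifies STV for N votes and has the following property: for every r, a profile of n votes drawn given r is untied with outcome r with probability at least 2/3.

**Theorem 4** *For m ≥ 4, we have n\*(N) = Θ(N^{2m−6}/ln² N).*

**Proof:** Suppose that a model has this property for n votes. In an untied profile with outcome r, some vote ranks r(m−1) first, and this vote has φ_{m−1}(v, r) = 1. Such votes must therefore have probability at least 2/(3n). Lemma 6(b) gives δ_{m−2}(r) ≤ C ln(2n)/N. Applying Lemma 6(a) a further m−4 times gives δ_2(r) ≤ C ln(2n)/N^{m−3}. By Lemma 2, √n·ln(2n) ≥ cN^{m−3}, which implies the lower bound.

For the upper bound, let P(v|r) be proportional to exp(−Σ_{i=2}^m λ_i φ_i(v, r)), where

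λ_i = (ln N/2)(3N)^{i−m+1}.

Since N Σ_{2≤l<i} λ_l ≤ λ_i/2, this model justifies STV by the argument of Proposition 1.

A uniformly random vote can be generated by inserting r(1), r(2), … in turn at uniformly random positions. So under the uniform distribution the φ_i are independent, with Pr[φ_i = 1] = 1/i. Under our model they remain independent, with

q_i = Pr[φ_i = 1] = e^{−λ_i}/(i−1+e^{−λ_i}).

Set λ₁ = 0 and q₁ = 1. For l ≤ i, the probability that r(l) is first within S_i(r) is p_{i,l} = q_l Π_{l<k≤i}(1−q_k). For 2 ≤ l ≤ i, we get

p_{i,l−1}/p_{i,l} = q_{l−1}(l−1)e^{λ_l} ≥ e^{λ_l−λ_{l−1}} ≥ e^{λ_l/2}.

Hence, within S_i(r), the expected share of r(i) is below that of every other alternative by at least

p_{i,i−1}(1 − e^{−λ_i/2}) ≥ e^{−λ_{i−1}}(1 − e^{−λ_i/2})/(2m).

For i < m we have λ_{i−1} ≤ 1, so this gap is at least c·min(λ_i, 1) ≥ cλ₂. For i = m it is at least cN^{−1/2} ≥ cλ₂, because λ₂ ≤ ln N/(6N). By Hoeffding's inequality, O(λ₂^{−2}) = O(N^{2m−6}/ln² N) votes make all these comparisons come out correctly with probability at least 2/3. ■

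Theorem 3 is not an artifact of rounds that are decided by a single vote. Suppose that STV only has to be the MLE on N-vote profiles in which every round is decided by at least D ≥ 1 votes. The rounding argument of Lemma 1 then works with κD/N in place of κ/N. So Lemmas 3 and 6 hold with N/D in place of N, provided that N/D is large. The proof of Theorem 3 then gives the bound CD ln N/√N, which still vanishes when D = o(√N/ln N).

## 7 Conclusions

Bounding the number of votes makes every neutral ERSF an MLE, but at a statistical price. For decisive ERSFs with rational scores, and noise probabilities bounded below, each essential level after the first multiplies the number of votes needed by Θ(N²). For STV with at least four alternatives, no justifying model lets an untied count of N votes reliably find the correct winner. These results concern the models under which STV is the MLE. They do not say that STV estimates poorly under other models, such as that of Mallows.

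Two questions remain open. One is to determine the depth of every runoff rule based on positional scores [5, 9]. The other concerns the dependence on m, which we have kept fixed. How large must N be, as a function of m, before the bound of Theorem 3 takes effect? Background on the testing inequalities that enter this bound can be found in [8].
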